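\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Uniform filtering of $p$-values:\\ a counting proof that the filtered mode converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ independent $p$-values from a mixture of nulls and
alternatives. The uniform filter of Jiang and Morgenthaler lets each point
of a regular grid delete the nearest remaining $p$-value. Their main
theorem says that a kernel estimate built from the survivors locates the
mode of the alternative density. We give a short proof by counting. To the
left of any survivor there are as many deletions as grid points, and this
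determines the distribution of the survivors up to the Kolmogorov--Smirnov
error of the unfiltered sample. The argument also gives the exact range of
the filter parameter for which the theorem holds. The same count yields the
sharp boundary for the retention of rare Cauchy alternatives.
\end{abstract}

\textbf{keywords}: filtering of $p$-values, mode estimation, greedy
matching, Cauchy mixture, false discovery rate (FDR).

\section{Introduction}

When a test statistic has long tails, the $p$-values of the true
alternatives may gather around a point other than zero, and a multiple test
has to find this point. In the two group model the pairs $(H_i,P_i)$,
$i=1,\ldots,m$, are i.i.d.\ with $H_i\sim\text{Bernoulli}(\varepsilon)$.
The $p$-value $P_i$ is uniform on $(0,1)$ if $H_i=0$, and it has
distribution function $F_P$ and density $f_P$ if $H_i=1$. Its marginal law
is given by
$$
\tilde F_P(t)=(1-\varepsilon)t+\varepsilon F_P(t),\qquad
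\tilde f_P(t)=1-\varepsilon+\varepsilon f_P(t)\,.
$$
\citet{JM}, following the thesis of \citet{Jiang}, remove all but a fraction
$\xi$ of the $p$-values, as evenly as possible, and center a rejection
interval at the sample mode of the rest. The method rests on their
Theorem~3, by which this sample mode converges to the mode $\vartheta$ of
$f_P$.

The only earlier argument we know for this theorem is their own. It
introduces a density for the filtered values, without identifying it, and
applies to these values the Fourier method of \citet{Parzen}. Hoeffding's
inequality is then invoked to connect the mode of this density with
$\vartheta$. Both steps treat the output of the filter as independent. The
filter is sequential, however, and the dependence it creates is the real
difficulty.

The purpose of this paper is to replace these steps by one deterministic
identity, Proposition~\ref{prop:balance}. Probability is then needed only
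for the original i.i.d.\ sample, chiefly through the classical bound
\begin{equation}\label{eq:DKW}
\P(D_m>x)\le 2e^{-2mx^2},\qquad
D_m=\sup_{0\le t\le 1}\Big|\tfrac1m\#\{i:P_i\le t\}-\tilde F_P(t)\Big|
\end{equation}
for $x>0$ \citep{DKW,Massart}. The proof of the main theorem, our
Theorem~\ref{thm:mode}, is contained in Sections~\ref{sec:balance}
and~\ref{sec:mode}. It covers all $\xi>\varepsilon$, the setting in which
Jiang and Morgenthaler introduce the filter, and decides all other values
of $\xi$ as well. Sections~\ref{sec:cauchy} and~\ref{sec:fdr} are not
needed for it. They give short proofs of the three other theorems of
\citet{JM}, one of which requires a restriction of its parameter range.

\section{Counting the filtered $p$-values}

\subsection{A balance identity for the fixed-length filter}\label{sec:balance}

Fix $\xi\in(0,1)$ and divide $(0,1]$ into $m_\xi=\lceil(1-\xi)m\rceil$ bins
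of equal length, with centers $c_j=(2j-1)/(2m_\xi)$. In the
\emph{fixed-length filter}, the centers $c_1,\ldots,c_{m_\xi}$ act in turn,
each deleting the nearest $p$-value that is still present. We call the
$\lfloor\xi m\rfloor$ values left at the end \emph{survivors}. Almost surely
the $p$-values are distinct and avoid the centers and end points of the
bins, and we assume this throughout.

Let $N(I)$, $C(I)$ and $S(I)$ be the numbers of $p$-values, centers and
survivors in a set $I$. For $I=[0,t]$ we write $N(t)$, $C(t)$ and $S(t)$.
The survivors and the two points $0$ and $1$ are called \emph{barriers}.

\begin{prop}[Balance]\label{prop:balance}
At every barrier $x$, we have $S(x)=N(x)-C(x)$.
\end{prop}

\begin{proof}
A survivor is available at every step, so it cannot lie between a center
and the $p$-value which that center deletes. Each center is therefore on
the same side of $x$ as its $p$-value, and exactly $C(x)$ values are
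deleted from $[0,x]$.
\end{proof}

\subsection{Rare alternatives with Cauchy tails}\label{sec:cauchy}

As a first application we bound the number $\mathrm{FE}$ of deleted
alternatives. We also include the \emph{random filter}, which removes one
value at random from every occupied bin.

\begin{theorem}[Retention of the alternatives]\label{thm:cauchy}
Let $F_0$ be the standard Cauchy distribution function and
$P_i=1-F_0(X_i)$, where $X_i\sim F_0$ under the null and
$X_i-\mu\sim F_0$ under the alternative. Let $\varepsilon=m^{-\gamma}$ with
$\gamma>0$, and $\mu=m^r$. For either filter,
$$
\frac{\E(\mathrm{FE})}{\varepsilon m}\longrightarrow0
\quad\text{if and only if}\quad \gamma<1\text{ and }r>\gamma/2\,.
$$
\end{theorem}

\begin{proof}
Let $J=(u,v]$ be a union of bins. We first show that the expected number
of deletions in $J$ is at most $C(J)+O(1)$, uniformly in $J$. This is clear
for the random filter. For the fixed-length filter, let $x\le u$ and
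$y\ge v$ be the nearest barriers. All $p$-values in $(x,u]$ and $(v,y)$ are
deleted, so by Proposition~\ref{prop:balance} the number of deletions in
$J$ equals
$$
C(J)+(C-N)\big((x,u]\big)+(C-N)\big((v,y)\big)\,.
$$
If $(v,y)$ contains $j+1$ centers, it contains the first $j$ bins to the
right of $J$. The last term is thus at most $1+Z$, where
$Z=\max_{j\ge0}(j-N_j)$ and $N_j$ counts the $p$-values in these $j$ bins.
Fix $1<\lambda<1/(1-\xi)$. For large $m$, each $N_j$ is binomial with mean
at least $\lambda j$, which gives $\E\lambda^{-N_j}\le e^{(1-\lambda)j}$ and
$$
\lambda^{\E Z}\le\E\lambda^Z\le\sum_{j\ge0}(\lambda e^{1-\lambda})^j<\infty\,.
$$
The term for $(x,u]$ is bounded in the same way.

Suppose now that $\gamma<1$ and $r>\gamma/2$, and put
$A=\mu\sqrt\varepsilon/2\le\mu/2$. An alternative statistic falls outside
$[\mu-A,\mu+A]$ with probability at most $1/A$. The map $1-F_0$ takes this
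interval to one of length at most $2A/(\pi(\mu/2)^2)\le\varepsilon/A$. Let
$J$ be the union of the bins meeting the image, so that
$C(J)\le\varepsilon m/A+2$. Adding the alternatives outside $J$ to the
deletions inside $J$, we find
$$
\frac{\E(\mathrm{FE})}{\varepsilon m}\le\frac2A+\frac{O(1)}{\varepsilon m}
=4m^{\gamma/2-r}+O(m^{\gamma-1})\longrightarrow0\,.
$$

For the converse, note that
$f_P\le\sup_z(1+z^2)/(1+(z-\mu)^2)\le2(1+\mu^2)$. Hence
$\varepsilon f_P\le4$ if $r\le\gamma/2$, while $\varepsilon\le1/m_\xi$ if
$\gamma\ge1$. In both cases every bin has probability at most $5/m_\xi$.
Either filter deletes a $p$-value that is alone in its bin, and so, for
large $m$,
$\E(\mathrm{FE})/(\varepsilon m)\ge(1-5/m_\xi)^{m-1}\to e^{-5/(1-\xi)}>0$.
\end{proof}

\begin{remark}
Theorems~1 and~2 of \citet{JM} assume $r>1-\gamma/2$, which for $\gamma<1$
is more restrictive than $r>\gamma/2$. Their Theorem~1 is printed for all
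$\gamma>0$. The converse shows that it has to be read with $\gamma<1$.
\end{remark}

\section{The multiple test}

The test has two ingredients, the sample mode of the survivors and an
estimate of the FDR of an interval around it. We treat them in this order.

\subsection{Consistency of the sample mode}\label{sec:mode}

In this section $\varepsilon>0$, $\xi$ and $f_P$ stay fixed as
$m\to\infty$. We make the following assumptions.
\begin{enumerate}
\item $f_P$ is continuous on $[0,1]$ and $f_P(0)=1$.
\item $f_P$ is unimodal: it has a unique maximizer $\vartheta$ and is
  monotone on each side of it.
\item The kernel $K$ is a continuous probability density with an integrable
  Fourier transform.
\item The bandwidth satisfies $h\to0$ and $mh^2\to\infty$.
\end{enumerate}
These are taken from \citet{JM}, the third being the ``proper kernel'' of
their proof. Their remaining conditions on $F_P$, on $f_P'$ and on the
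filtered density will not be used.

\begin{definition}
Let $\sigma_m$ be the measure with mass $1/m$ at each survivor, and let
$K_h(x)=K(x/h)/h$. A \emph{sample mode} $\hat\vartheta$ is a maximizer over
$[0,1]$ of
$$
K_h*\sigma_m(t)=\frac1m\sum_{P_i\text{ survives}}K_h(t-P_i)\,.
$$
Up to the factor $m/\lfloor\xi m\rfloor$, this function is the kernel
density estimate of the survivors.
\end{definition}

\begin{theorem}[Convergence of the filtered mode]\label{thm:mode}
Under assumptions 1--4, $\hat\vartheta\to\vartheta$ in probability whenever
$\xi\ge\varepsilon$. More precisely, this convergence holds if and only if
\begin{equation}\label{eq:range}
\varepsilon\,\big(F_P(\vartheta)-\vartheta\big)\le\xi\,(1-\vartheta)\,.
\end{equation}
\end{theorem}

The balance identity suggests subtracting the grid from the mixture. Put
$$
G(t)=\tilde F_P(t)-(1-\xi)t,\qquad G'(t)=\xi-\varepsilon+\varepsilon f_P(t)\,.
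$$
The derivative is unimodal and starts at $G'(0)=\xi>0$. Thus $G$ increases
strictly from $G(0)=0$ on an interval containing $[0,\vartheta]$, and is
non-increasing afterwards, ending at $G(1)=\xi$. Let $b$ be the first point
with $G(b)=\xi$. Then $G_*=\min(G,\xi)$ is non-decreasing, with density
$$
g=(\xi-\varepsilon+\varepsilon f_P)\,\mathbf 1_{[0,b]}\,.
$$
Condition (\ref{eq:range}) says that $G(\vartheta)\le\xi$, that is,
$\vartheta\le b$. Two propositions show that $g$ describes the survivors.

\begin{prop}[Distribution of the survivors]\label{prop:cdf}
For all $t\in[0,1]$, we have $|S(t)/m-G_*(t)|\le D_m+3/m$.
\end{prop}

\begin{prop}[Smoothing]\label{prop:smooth}
As $m\to\infty$, $\|K_h*\sigma_m-K_h*g\|_\infty\to0$ in probability.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:cdf}]
Since $|C(x)-(1-\xi)mx|\le2$, Proposition~\ref{prop:balance} gives
$|S(x)/m-G(x)|\le D_m+2/m$ at every barrier $x$. As $S(x)/m\le\xi$, the
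same bound holds with $G_*$ in place of $G$. If $x\le t<y$ for consecutive
barriers $x$ and $y$, then $S(y)-1\le S(t)=S(x)$, and the monotonicity of
$G_*$ gives
\[
\frac{S(y)-1}m-G_*(y)\le\frac{S(t)}m-G_*(t)\le\frac{S(x)}m-G_*(x)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $L$ be a smooth function with $L$ and $L'$ integrable. Integration by
parts, Proposition~\ref{prop:cdf} and (\ref{eq:DKW}) give
\begin{equation}\label{eq:parts}
\|L_h*\sigma_m-L_h*g\|_\infty\le\|L'\|_1\,\frac{D_m+3/m}{h}
=O_p\Big(\frac1{h\sqrt m}\Big)=o_p(1)\,.
\end{equation}
For the Gaussian kernel we take $L=K$, and the proof is finished.

A general $K$ is uniformly continuous and vanishes at infinity, by Fourier
inversion. Given $\eta>0$, we can therefore write $K=L+Q$ with $L$ smooth
and compactly supported, $Q\ge0$ and $\int Q\le\eta$; it suffices to
mollify $(K-\tau)_+$ for a small $\tau>0$. The Fourier transform $q$ of $Q$
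is integrable. Let $B=\max\tilde f_P\ge\max g$, and let $\nu_m\ge\sigma_m$
be the empirical measure of \emph{all} the $p$-values, with characteristic
function $\varphi_m$. Both $Q_h*g$ and $\E(Q_h*\nu_m)$ lie in $[0,B\eta]$,
and Fourier inversion gives
$$
0\le Q_h*\sigma_m\le Q_h*\nu_m\le
B\eta+\frac1{2\pi}\int|q(hu)|\,|\varphi_m(u)-\E\varphi_m(u)|\,\mathrm du\,.
$$
The $P_i$ are independent, so the integral has expectation at most
$\|q\|_1/(h\sqrt m)\to0$. Together with (\ref{eq:parts}), this shows that
$\|K_h*\sigma_m-K_h*g\|_\infty\le B\eta+o_p(1)$ for every $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
Let $\Theta\subset[0,b]$ be the set on which $g$ takes its maximum $M>0$,
and fix $\delta>0$. Since $g$ is continuous on $[0,b]$ and zero elsewhere,
its supremum $M_\delta$ over the points at distance at least $\delta$ from
$\Theta$ is less than $M$. Choose $x\in(0,b)$ with $g(x)>M_\delta$. Then
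$K_h*g(x)\to g(x)$, whereas
$$
\sup_{\operatorname{dist}(t,\Theta)\ge2\delta}K_h*g(t)
\le M_\delta+M\int_{|u|>\delta/h}K(u)\,\mathrm du\longrightarrow M_\delta\,.
$$
By Proposition~\ref{prop:smooth}, we have
$\operatorname{dist}(\hat\vartheta,\Theta)<2\delta$ with probability
tending to one. If $\vartheta\le b$, then $\Theta=\{\vartheta\}$. If
$\vartheta>b$, then $\vartheta$ is at a positive distance from $\Theta$.
\end{proof}

\begin{remark}
\citet{JM} assume $\xi>\varepsilon$ in their Section~2.1, but do not repeat
this in their Theorem~3. Some restriction is necessary. For example,
$f_P(t)=1+t-3t^2/2$ meets their five conditions on $F_P$ and $f_P$, and
(\ref{eq:range}) becomes $\xi\ge\varepsilon/18$. Whenever (\ref{eq:range})
fails, the limiting density $g/\xi$ of the survivors jumps to zero at
$b<\vartheta$. Condition (\ref{eq:range}) is thus also implied by
continuity of the limiting filtered density, on which their proof relies.
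\end{remark}

\subsection{The estimated false discovery rate}\label{sec:fdr}

Fix a point $t_0$ and a rejection interval of total length $\delta$ around
it. Let $R$ be the number of $p$-values in the interval, $V$ the number of
nulls among them, and $W=\#\{i:|P_i-t_0|>\xi/2\}$. Following
\citet{Storey}, $\mathrm{FDR}=\E[V/(R\vee1)]$ is estimated by
$$
\widehat{\mathrm{FDR}}=\frac{\delta\,W}{(1-\xi)(R\vee1)}\,.
$$
Theorem~4 of \citet{JM} follows from the leave-one-out device familiar from
\citet{BY} and \citet{BKY}.

\begin{theorem}
For fixed $t_0$ and $\delta$, we have
$\E(\widehat{\mathrm{FDR}})\ge\mathrm{FDR}$.
\end{theorem}

\begin{proof}
Let $R'$ count the rejections among $P_2,\ldots,P_m$, and put
$\kappa=\E[1/(1+R')]$. We have $R\vee1\le1+R'$, with equality if $P_1$ is
rejected. By symmetry and independence,
$\mathrm{FDR}\le m(1-\varepsilon)\delta\kappa$ and
$\E[W/(R\vee1)]\ge m(1-\varepsilon)(1-\xi)\kappa$.
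\end{proof}

\begin{remark}
Like the original, this statement concerns a fixed interval. It does not by
itself control the FDR of an interval selected from the same data.
\end{remark}

\section{Discussion}

\subsection{Greedy matching and kernel estimates}

We describe here the earlier ideas on which the proofs draw.

\subsubsection*{Greedy matching on the line}

The fixed-length filter is the greedy algorithm for online matching, with
the $p$-values as servers and the centers as requests. The observation
behind Proposition~\ref{prop:balance} is known in that field.
\citet[Section~3.3]{AALS} use the fact that no free server lies between a
matched pair. \citet[Lemma~12]{BFP} show that, with an excess of uniform
servers, long intervals containing equally many servers and requests are
exponentially unlikely, and our bound on $Z$ is of the same kind. Those
papers bound the cost of the matching. We use the balance to identify the
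distribution of the unmatched points.

\subsubsection*{Kernel estimates of a mode}

The integration by parts in (\ref{eq:parts}) is the method of
\citet{Nadaraya}. It suits the filter because it needs only a bound on a
distribution function, whatever the dependence in the sample. The passage
from uniform convergence to the mode is due to \citet{Parzen}, and so is
the Fourier bound. We apply that bound only to the unfiltered sample, and
only to reach rough kernels.

\subsection*{Conclusions}

The fixed-length filter subtracts the counting function of the grid from
that of the sample, and at each survivor the subtraction is exact. For
$\xi\ge\varepsilon$ the survivors therefore have the limiting density
$(1-\varepsilon/\xi)+(\varepsilon/\xi)f_P$. This is the original mixture
with $\varepsilon$ raised to $\varepsilon/\xi$, which explains both the
enrichment of the alternatives and the preservation of the mode. The order
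in which the centers act was never used, so all the results hold for any
order.

\end{document}
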